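# Mini-Batch Sinkhorn Energies with Sobolev Costs Are Exact Divergences at a Finite Batch Size

Claude

*Autonomous unpublished manuscript*

## Abstract

W-Flow and UOT-GF train one-step generators by entropic transport between mini-batches. On average they descend a two-batch version of the Sinkhorn divergence, and whether the data distribution minimizes this energy is a question that goes back to OT-GAN. We prove that it does, exactly and at a finite batch size, on every compact subset of $\mathbb R^d$, provided the Gibbs kernel is of Sobolev type. This covers the costs $|x-y|^a$ with $0<a<2$ and certain arbitrarily small perturbations of the quadratic cost. Above a threshold independent of the target, the energy is strongly convex and comparable to a squared kernel distance. The result holds for balanced transport, for symmetric KL relaxation of any strength, and for source-fixed relaxation sufficiently close to balanced.

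For balanced transport with $1<a<2$ on a convex domain, the uniform threshold is exponential in $1/\varepsilon$. For power costs and a target with density bounded below on a convex body, a batch size polynomial in $1/\varepsilon$ already makes the target the unique minimizer. For smoother Sobolev kernels on connected Lipschitz domains, the mean force computed with a fixed, sufficiently large batch size and number of Sinkhorn iterations vanishes identically only at the target. The quadratic cost itself is excluded, and we show that it must be.

## 1 Introduction

Drifting models train a generator by moving its samples along a force field, so that sampling takes one network evaluation (Deng et al., 2026). W-Flow derives this field from the Sinkhorn divergence (Han et al., 2026). UOT-GF (Shen et al., 2026) and Unbalanced W-Flow (Jeon et al., 2026) relax the marginal constraints to make the field less sensitive to the composition of a batch.

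The guarantees that identify the target concern population energies, while training uses a fixed batch size. Averaging over many steps removes the sampling noise but leaves the bias, so the mean dynamics follow a different energy. Shen et al. (2026) name the mini-batch update with finitely many Sinkhorn iterations as the next object of study.

Known statistical estimates compare the two energies up to an *additive* error of order $1/N$, where $N$ is the batch size. Such an error dominates the population energy near the target, so it locates a minimizer only approximately. We ask whether one finite batch size can identify every target exactly.

The answer depends on the ground cost. A generated point $x$ and a real point $y$ interact through a nonlinear function of $k(x,y)/N$, where $k=e^{-c/\varepsilon}$. The mini-batch Hessian therefore contains terms like $k^2/N$ next to the population term $k$. For a Gaussian kernel, $k^2$ overwhelms $k$ at high frequencies. For a Sobolev kernel, $k$ dominates $k^2$ up to a constant. We turn this observation into a *relative* error bound by running Sinkhorn's algorithm in a Banach algebra of kernels.

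The contributions, for Sobolev costs on compact domains, are the following.

- **Exact consistency.** Above a threshold independent of the target, the mini-batch energy is a strongly convex divergence. This holds for balanced, symmetric, and nearly balanced source-fixed transport (Theorem 1). On convex domains, regular solutions of the noisy mean flow then reach the target as the temperature vanishes, with the batch size held fixed (Corollary 1).
- **The batch size required.** A polynomial threshold makes the target the unique minimizer when it fills a connected domain (Theorem 2). Uniformly over targets, an exponential threshold can be necessary (Proposition 1).
- **Finitely many iterations.** Under one more order of smoothness, the mean force of the truncated estimator has norm comparable to the kernel distance between model and target (Theorem 3).

## 2 Preliminary

### 2.1 Entropic Unbalanced Transport

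Let $\Omega\subset\mathbb R^d$ be compact. For $\alpha,\beta\in\mathcal P(\Omega)$ set

$$
U(\alpha,\beta):=\inf_{\pi\ge0}\int c\,d\pi+\rho_1\mathrm{KL}(\pi_1\Vert\alpha)+\rho_2\mathrm{KL}(\pi_2\Vert\beta)+\varepsilon\,\mathrm{KL}(\pi\Vert\alpha\otimes\beta).
$$

Here KL is the generalized Kullback–Leibler divergence, and $\rho_i=\infty$ denotes a hard constraint. Put $\tau_i:=\rho_i/(\rho_i+\varepsilon)$. For $\tau\in(0,1]$, the geometry is *symmetric* if $(\tau_1,\tau_2)=(\tau,\tau)$ and *source-fixed* if $(\tau_1,\tau_2)=(1,\tau)$. Both families include *balanced* transport, at $\tau=1$.

With $\mathcal A(\alpha,\beta):=\frac12[U(\alpha,\beta)+U(\beta,\alpha)]$, the population energy of Shen et al. (2026) for a target $p$ is

$$
\mathcal E_p(q):=\mathcal A(q,p)-\tfrac12\mathcal A(q,q)-\tfrac12\mathcal A(p,p).
$$

Dividing $c$ and $\rho_i$ by $\varepsilon$, we take $\varepsilon=1$ from now on.

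### 2.2 The Mini-Batch Energy

We identify a batch with its empirical measure. Let $U_N(\alpha,\beta):=\mathbb E\,U(X,Y)$ for independent batches $X\sim\alpha^{\otimes N}$ and $Y\sim\beta^{\otimes N}$, and define $\mathcal A_N$ likewise. The *mini-batch energy* is

$$
\mathcal E^N_p(q):=\mathcal A_N(q,p)-\tfrac12\mathcal A_N(q,q)-\tfrac12\mathcal A_N(p,p).
$$

It is a polynomial in $q$. With independent $X,\tilde X\sim q^{\otimes N}$ and $Y\sim p^{\otimes N}$, its first variation is

$$
\Phi^N_q(x)=N\,\mathbb E\big[\mathcal A(X,Y)-\mathcal A(X,\tilde X)\,\big|\,x_1=x\big]. \tag{1}
$$

Conditioning on $x_1=x$ means substituting $x$ for the first sample, so (1) is defined on all of $\Omega$. For a $C^1$ cost and exact transport solves, $-\nabla\Phi^N_q$ is the mean of the two-batch velocity used in training (Section 4).

## 3 Theoretical analysis

### 3.1 Sobolev Costs and Exact Consistency

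**Assumption 1 (Sobolev cost).** The cost is $c(x,y)=c_0(x-y)$, where $c_0\ge0$ is even and $c_0(0)=0$. The function $\kappa=e^{-c_0}$ is integrable, and

$$
\widehat\kappa(\xi)\asymp(1+|\xi|)^{-2s}\qquad\text{for some }s>d/2 .
$$

Moreover, for some $\gamma>0$, $|c_0(x)-c_0(x')|\le C(1+|x|)|x-x'|^\gamma$ whenever $|x-x'|\le1$.

There are three basic examples.

- The power cost $|x|^a$, $0<a<2$, has $s=(d+a)/2$, by the tail estimate for stable densities (Blumenthal and Getoor, 1960).
- The Matérn cost $|x|-\log(1+|x|)$ has $s=(d+3)/2$.
- If $c_1$ satisfies the assumption, so does $\frac12|x|^2+c_1(\eta x)$ for every $\eta>0$, because convolution with a Gaussian preserves the two-sided Fourier bound.

Write $k:=e^{-c}$, and let $\|h\|_k^2:=\iint k\,dh\,dh$ be the squared kernel norm of a signed measure. Set

$$
D:=\operatorname{diam}\Omega,\qquad c_{\max}:=\max_{\Omega^2}c,\qquad \Lambda_\Omega:=(2+D)e^{c_{\max}}.
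$$

**Theorem 1 (Exact consistency).** *Under Assumption 1 there is $C$, depending only on $d$ and $c_0$, such that the following holds with $N_0:=\Lambda_\Omega^C$. Let $N\ge N_0$ and $p,q,q_0,q_1\in\mathcal P(\Omega)$.*

*(i) In both geometries and for every $\tau\in(0,1]$,*
$$
|\mathcal E^N_p(q)-\mathcal E_p(q)|\le\frac{N_0}{N}\,\|q-p\|_k^2 .
$$

*(ii) Suppose the geometry is symmetric, or source-fixed with $1-\tau\le1/N_0$. Then, for $q_t=(1-t)q_0+tq_1$,*
$$
\frac{d^2}{dt^2}\mathcal E^N_p(q_t)\ge\frac2{N_0}\|q_1-q_0\|_k^2,
\qquad
\frac1{N_0}\|q-p\|_k^2\le\mathcal E^N_p(q)\le N_0\|q-p\|_k^2 .
$$
*In particular, $p$ is the only local minimizer of $\mathcal E_p^N$ on $\mathcal P(\Omega)$, and $\mathcal E^N_p(q_n)\to0$ if and only if $q_n\to p$ weakly.*

No regularity of $p$ or $q$ is required. The error in (i) vanishes quadratically at the target, which is why mini-batching cannot move the minimizer.

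### 3.2 The Batch Size Required

The threshold in Theorem 1 covers targets with large empty regions. It improves sharply when the target fills the domain.

**Theorem 2 (Polynomial threshold).** *Under Assumption 1 there is $C$, depending only on $d$ and $c_0$, with the following property. Let $\Omega$ be compact and connected. Suppose $p\in\mathcal P(\Omega)$ satisfies $p(B(x,1))\ge m$ for all $x\in\Omega$, where $0<m\le\frac12$. Let the geometry be symmetric, or source-fixed with $1-\tau\le m^C$. Then, for every $N\ge m^{-C}$,*
$$
\mathcal E^N_p(q)\ge m^C\|q-p\|_k^2\qquad\text{for all }q\in\mathcal P(\Omega).
$$

For the cost $|x-y|^a$ at regularization $\varepsilon$, rescale space by $\varepsilon^{-1/a}$. A density bounded below on a convex body then has $m\gtrsim\varepsilon^{d/a}$, so a batch size polynomial in $1/\varepsilon$ suffices. No such bound holds uniformly over targets.

**Proposition 1 (Exponential lower bound).** *Let $c=|x-y|^a$ with $1<a<2$, let transport be balanced, and let $\Omega$ be convex. There is $N_a$, depending only on $a$, such that whenever $N_a\le N\le e^{D^a/2}$, some $p,q\in\mathcal P(\Omega)$ have $\mathcal E^N_p(q)<0$.*

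In this setting Theorem 1 and Proposition 1 match. In the original units, the logarithm of the optimal uniform threshold has order $(\operatorname{diam}\Omega)^a/\varepsilon$ as $\varepsilon\to0$.

The next statement explains why the quadratic cost has to be modified.

**Proposition 2 (Quadratic cost).** *Let $c$ be a positive multiple of $|x-y|^2$, let the geometry be source-fixed with any $\tau\in(0,1]$, and let $N\ge2$. If $\operatorname{supp}p$ is compact with nonempty interior, there are probability measures $q=(1+\phi)p$ with $\|\phi\|_\infty$ arbitrarily small and $\mathcal E_p^N(q)<0$.*

### 3.3 Long-Time Behavior

Let $\Omega$ be a convex body with uniform law $\mathsf u$, and let $c$ be $C^1$. The mini-batch version of the finite-temperature flow of Shen et al. (2026) is

$$
\partial_tq_t=\nabla\cdot(q_t\nabla\Phi^N_{q_t})+T\Delta q_t, \tag{2}
$$

here with no-flux boundary conditions. Its free energy is $\mathcal F_T:=\mathcal E^N_p+T\,\mathrm{KL}(\cdot\Vert\mathsf u)$. We call a solution *regular* if $\mathcal F_T(q_t)$ is finite and locally absolutely continuous on $[0,\infty)$, with derivative $-\int|\nabla(\Phi^N_{q_t}+T\log q_t)|^2dq_t$.

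**Corollary 1 (Convergence at a fixed batch size).** *Assume in addition the conditions of Theorem 1(ii). For every $T>0$ there is $\omega>0$ such that all regular solutions of (2) satisfy*
$$
\|q_t-p\|_k^2\le N_0\big(\inf\mathcal F_T+e^{-\omega t}\mathcal F_T(q_0)\big).
$$
*Moreover, $\inf\mathcal F_T\to0$ as $T\to0$, for every $p\in\mathcal P(\Omega)$.*

## 4 Implementation

Consider the source-fixed solver of Shen et al. (2026). It starts from a constant target scaling, performs $L$ Sinkhorn iterations, and ends with a source projection. Let $\pi^\to$ and $\pi^\leftarrow$ be its outputs for $(X,Y)$ and $(Y,X)$. For a general cost, their estimator reads

$$
\widehat v^{\,L}_i(X,Y):=-\frac N2\sum_j(\pi^\to_{ij}+\pi^\leftarrow_{ji})\,\nabla_xc(x_i,y_j).
$$

For the Matérn cost, the usual displacement $y_j-x_i$ becomes $(y_j-x_i)/(1+|y_j-x_i|)$. The mean force is

$$
F^{N,L}_p[q](x):=\mathbb E\big[\widehat v^{\,L}_1(X,Y)-\widehat v^{\,L}_1(X,\tilde X)\,\big|\,x_1=x\big].
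$$

By the envelope theorem and (1), $F_p^{N,\infty}[q]=-\nabla\Phi_q^N$. For finite $L$ the force need not be a gradient.

**Theorem 3 (Finitely many iterations).** *Let Assumption 1 hold with $s>d/2+1$, and let $\Omega$ be the closure of a bounded connected Lipschitz domain. There are $N_1$ and $L_1$, depending only on $\Omega$ and $c_0$, such that for $N\ge N_1$, $L\ge L_1$, $1-\tau\le1/N_1$ and all $p,q\in\mathcal P(\Omega)$,*
$$
N_1^{-1}\|q-p\|_k\le\big\|F_p^{N,L}[q]\big\|_{H^{s-1}(\Omega)}\le N_1\|q-p\|_k .
$$
*In particular, the mean force vanishes on $\Omega$ if and only if $q=p$.*

At $\tau=1$ the same proof covers the estimator that uses only the forward plan.

## 5 Conclusion

For Sobolev costs on compact domains, sufficiently large mini-batches change the Sinkhorn energy but leave its minimizer in place. Convexity and identification of the target survive at a fixed batch size. For smoother kernels, identification also survives truncation of the solver. The ground cost is thus a design choice that determines whether the mean training objective is consistent.

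## References

- Bahouri, Chemin, Danchin (2011). *Fourier Analysis and Nonlinear Partial Differential Equations.* Springer.
- Bellemare et al. (2017). The Cramér distance as a solution to biased Wasserstein gradients. arXiv:1705.10743.
- Blumenthal, Getoor (1960). Some theorems on stable processes. *Trans. AMS* 95.
- Carlier, Laborde (2020). A differential approach to the multi-marginal Schrödinger system. *SIAM J. Math. Anal.* 52.
- Chizat (2022). Mean-field Langevin dynamics: exponential convergence and annealing. *TMLR*.
- Deng, Li, Li, Du, He (2026). Generative modeling via drifting. arXiv:2602.04770.
- Fatras, Zine, Flamary, Gribonval, Courty (2020). Learning with minibatch Wasserstein: asymptotic and gradient properties. arXiv:1910.04091.
- Fatras, Zine, Majewski, Flamary, Gribonval, Courty (2021a). Minibatch optimal transport distances; analysis and applications. arXiv:2101.01792.
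- Fatras, Séjourné, Courty, Flamary (2021b). Unbalanced minibatch optimal transport; applications to domain adaptation. arXiv:2103.03606.
- Feydy et al. (2019). Interpolating between optimal transport and MMD using Sinkhorn divergences. arXiv:1810.08278.
- Genevay, Chizat, Bach, Cuturi, Peyré (2019). Sample complexity of Sinkhorn divergences. *AISTATS*.
- Han, Li, Guo, Xu, Ermon, Candès (2026). One-step generative modeling via Wasserstein gradient flows. arXiv:2605.11755.
- Holley, Stroock (1987). Logarithmic Sobolev inequalities and stochastic Ising models. *J. Stat. Phys.* 46.
- Jeon, Park, Choi, Kim, Min, Sung (2026). Unbalanced W-Flow. arXiv:2610.18552.
- Lavenant, Luckhardt, Mordant, Schmitzer, Tamanini (2024). The Riemannian geometry of Sinkhorn divergences. arXiv:2405.04987.
- Nitanda, Wu, Suzuki (2022). Convex analysis of the mean field Langevin dynamics. *AISTATS*.
- Pinelis (1994). Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.* 22.
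- Rigollet, Stromme (2025). On the sample complexity of entropic optimal transport. *Ann. Statist.* 53.
- Salimans, Zhang, Radford, Metaxas (2018). Improving GANs using optimal transport. arXiv:1803.05573.
- Séjourné, Feydy, Vialard, Trouvé, Peyré (2019). Sinkhorn divergences for unbalanced optimal transport. arXiv:1910.12958.
- Shen, Xia, Jing, Gan, Ling (2026). One-step generative modeling via unbalanced optimal transport. arXiv:2609.32708.
- Xu, Wenliang, Munn, Acciaio (2020). COT-GAN. arXiv:2006.08571.
- Zhang, Deng, Lu, Wang, Zhang (2026). Analytical correction for subsampling bias in drifting models. arXiv:2604.27239.

## Appendix A. Notation

The constant $C$ depends only on $d$ and $c_0$ and may change from line to line. Every base in a power such as $\Lambda^C$ is at least $2$, so these powers absorb constant factors. We decrease $\gamma$ so that $\gamma<\min(1,s-d/2)$.

Write $K\mu:=\int k(\cdot,y)\,d\mu(y)$. Let $\mathcal H$ be the complex reproducing kernel Hilbert space of $k$ on $\Omega$. It consists of restrictions of functions in $H^s(\mathbb R^d)$, and its norm is equivalent to the quotient norm, uniformly in $\Omega$. Its dual norm on measures is $\|\cdot\|_k$.

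For a kernel $G$ put $G[\mu,\nu]:=\iint G\,d\mu\,d\nu$. Let $\|G\|_{k',k}$ be the least $A$ such that $|G[\mu,\nu]|\le A\|\mu\|_{k'}\|\nu\|_k$ for all finitely supported complex measures. If this norm is finite, $G$ is a bounded bilinear form evaluated on feature vectors. It is then continuous, and the bound extends to all finite measures. We write $\|G\|_{\rm op}:=\|G\|_{k,k}$. Thus $\|k\|_{\rm op}=1$ and $\|f\otimes g\|_{\rm op}=\|f\|_{\mathcal H}\|g\|_{\mathcal H}$.

The letters $h,h'$ denote real measures of total mass zero, and $\partial_i$ denotes differentiation in the $i$-th measure argument. For $h=q-p$,

$$
\mathcal E_p^N(q)=-\frac12\int_0^1\!\!\int_0^1\partial_1\partial_2U_N(p+t_1h,p+t_2h)[h,h]\,dt_1dt_2. \tag{3}
$$

The same identity holds for $\mathcal E_p$ and $U$, whose smoothness follows from Lemma 3.

## Appendix B. Related Work

**Mini-batch transport losses.** Bellemare et al. (2017) showed that sample Wasserstein losses can have the wrong minimizer. Salimans et al. (2018) proposed the balanced energy $\mathcal E^N_p$, up to normalization, as a remedy. Their justification treats the transport cost as a metric between batches, whereas positivity of an energy distance requires negative type. Fatras et al. (2020) posed positivity of the debiased loss as an open question, and Fatras et al. (2021a) reported that it can fail in particular cases. Fatras et al. (2021b) studied unbalanced mini-batch losses. Xu et al. (2020) obtained an unbiased kernel loss in the limit $\varepsilon\to\infty$. We know of no earlier positivity theorem for $\mathcal E^N_p$ at fixed $\varepsilon$ and finite $N\ge2$ in arbitrary dimension.

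**Population and statistical theory.** Positivity and convexity of the population energy are due to Feydy et al. (2019) in the balanced case and to Séjourné et al. (2019) in the symmetric case. Lemma 2 quantifies their argument. Lavenant et al. (2024) computed the balanced Hessian. Genevay et al. (2019) used Sobolev spaces to control potentials, and Rigollet and Stromme (2025) proved additive bias bounds of order $1/N$. Smooth dependence of potentials on marginals through a linearized Schrödinger system goes back to Carlier and Laborde (2020). Lemma 3 carries out such an argument with kernel-valued unknowns.

**Finite batches in drifting.** Han et al. (2026) proved finite-horizon convergence as the sample sizes grow. Jeon et al. (2026) compared mean-square velocity errors of balanced and unbalanced transport. Zhang et al. (2026) gave a correction for the subsampling bias of kernel drifting. These works measure or reduce the distance to the population field.

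## Appendix C. Proofs

Assumption 1 is in force in Sections C.1–C.5.

### C.1 Sobolev Calculus and the Population Energy

**Lemma 1.**

*(a) Let $k'=k$, or, if $s>d/2+1$, let $k'$ be the reproducing kernel of $H^{s-1}(\mathbb R^d)$. Then $\|G_1G_2\|_{k',k}\le C\|G_1\|_{\rm op}\|G_2\|_{k',k}$. Also $\|f\mu\|_k\le C\|f\|_{\mathcal H}\|\mu\|_k$.*

*(b) $\|1\|_{\mathcal H}\le(2+D)^C$ and $\|\delta_x-\delta_y\|_k\le C|x-y|^\gamma$.*

*(c) Let $\Lambda\ge2$. If $\|f\|_{\mathcal H}\le1$ and $f\ge1/\Lambda$ on $\Omega$, then $\log f$ and $f^t$, $t\in[-1,1]$, have $\mathcal H$-norm at most $\Lambda^C$.*

*Proof.* (a) Let $s'\in(d/2,s]$ be the order of $k'$. Splitting the integral at $|\eta|=|\xi|/2$ gives
$$
\int(1+|\eta|)^{-2s}(1+|\xi-\eta|)^{-2s'}d\eta\le C(1+|\xi|)^{-2s'}.
$$
Hence $\|\mu\|_{kk'}\le C\|\mu\|_{k'}$. The product $G_1G_2$ is the tensor product of two bounded forms, evaluated on tensor products of feature vectors. Therefore
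$$
|(G_1G_2)[\mu,\nu]|\le\|G_1\|_{\rm op}\|G_2\|_{k',k}\|\mu\|_{kk'}\|\nu\|_{k^2}.
$$
The same argument for linear forms gives $\|fg\|_{\mathcal H}\le C\|f\|_{\mathcal H}\|g\|_{\mathcal H}$. The last claim is its dual.

(b) For the first bound, use a smooth cutoff equal to one on $\Omega$. For the second, use $\int|\xi|^{2\gamma}\widehat\kappa<\infty$.

(c) Extend $f$ to a real function on $\mathbb R^d$ with the same kernel norm, so that $|f|\le1$. Moser's composition estimate gives $\|\psi(f)\|_{H^s}\le C\|\psi\|_{C^n}\|f\|_{H^s}$ for such $f$, whenever $\psi(0)=0$. Here $n$ depends only on $s$ (Bahouri et al., 2011, Section 2.8). Choose $\psi$ supported in $[1/(2\Lambda),2]$ and equal to the desired function on $[1/\Lambda,1]$, with $\|\psi\|_{C^n}\le\Lambda^C$. ∎

**Potentials.** The Sinkhorn equations, modulo additive constants, are
$$
u=\log K(e^{-\tau_2v}\beta),\qquad v=\log K(e^{-\tau_1u}\alpha). \tag{4}
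$$
The derivative of each right-hand side is $-\tau_i$ times a Markov operator. Its density with respect to a common probability measure is at least $e^{-c_{\max}}$. Each half-step therefore contracts the oscillation seminorm by the factor $1-e^{-c_{\max}}$, and (4) has a unique solution modulo constants.

We normalize the solution by $e^u=K\beta^0$ and $e^v=K\alpha^0$, where $\beta^0\propto e^{-\tau_2v}\beta$ and $\alpha^0\propto e^{-\tau_1u}\alpha$ are probability measures. Put
$$
Pf:=e^{-u}K(f\beta^0),\qquad Qf:=e^{-v}K(f\alpha^0).
$$

**The value.** Let $V$ be the infimum defining $U$, restricted to plans of mass one. Optimizing over the total mass gives
$$
U=\int_0^1Ve^{-t\chi V}dt, \tag{5}
$$
with $\chi=\frac{1-\tau}{1+\tau}$ in the symmetric geometry and $\chi=0$ in the source-fixed one. Define
$$
\mathsf L_\lambda(f;\alpha):=\frac1\lambda\log\int e^{\lambda f}d\alpha=\int_0^1\frac{\int fe^{t\lambda f}d\alpha}{\int e^{t\lambda f}d\alpha}\,dt,
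$$
where the second expression also covers $\lambda=0$. The Donsker–Varadhan inequality, applied to the three KL terms, gives
$$
V\ge\mathsf L_{-1/\rho_1}(f;\alpha)+\mathsf L_{-1/\rho_2}(g;\beta)-\log\iint e^{f\oplus g}k\,d\alpha\,d\beta. \tag{6}
$$
If $(u,v)$ solves (4) modulo constants, the probability plan proportional to $e^{-\tau_1u(x)-\tau_2v(y)}k\,\alpha\otimes\beta$ has marginals proportional to $e^{(1-\tau_1)u}\alpha$ and $e^{(1-\tau_2)v}\beta$. These are the equality conditions for $(f,g)=(-\tau_1u,-\tau_2v)$. Hence
$$
V=-\tau_1\mathsf L_{1-\tau_1}(u;\alpha)-\tau_2\mathsf L_{1-\tau_2}(v;\beta)-\log\iint e^{-\tau_1u(x)-\tau_2v(y)}k\,d\alpha\,d\beta. \tag{7}
$$

**Self-transport.** In the symmetric geometry we also use the standard dual (Séjourné et al., 2019),
$$
U(\alpha,\beta)=\max_{f,g}\int\varphi(f)\,d\alpha+\int\varphi(g)\,d\beta-k[e^f\alpha,e^g\beta]+1.
$$
Here $\varphi(f)=\rho(1-e^{-f/\rho})$, or $\varphi(f)=f$ if $\rho=\infty$, and $f,g$ are bounded and measurable. In particular, $U$ is convex in each argument.

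For $\alpha=\beta=q$, concavity and symmetry give a maximizer with $f=g$. The measure $\eta_q:=e^fq$ satisfies $q=(K\eta_q)^\tau\eta_q$. Since $\|\eta_q\|_k^2=\int(K\eta_q)^{1-\tau}dq\le\|\eta_q\|_k^{1-\tau}$, we obtain
$$
\|\eta_q\|_k\le1,\qquad \eta_q\ge q,\qquad Kq\le K\eta_q\le1,\qquad\eta_q(\Omega)\le\|1\|_{\mathcal H}. \tag{8}
$$

**Lemma 2.** *In the symmetric geometry, let $\Lambda\ge2+D$ and $Kq_0\ge1/\Lambda$ on $\Omega$. Then*
$$
\mathcal E_p(q_t)\le(1-t)\mathcal E_p(q_0)+t\mathcal E_p(q_1)-\Lambda^{-C}t(1-t)\|q_1-q_0\|_k^2 .
$$

*Proof.* The dual gives
$$
-\tfrac12U(q,q)=\min_{\eta=e^fq}\Big\{-\int\varphi\Big(\log\frac{d\eta}{dq}\Big)dq+\tfrac12\|\eta\|_k^2\Big\}-\tfrac12 .
$$
The first term is jointly convex in $(\eta,q)$, because $-\varphi\circ\log$ is convex. Write $\eta_i=\eta_{q_i}$ and test at $q_t$ with $(1-t)\eta_0+t\eta_1$. Together with convexity of $U(\cdot,p)$, this proves the inequality with last term $\frac12t(1-t)\|\eta_1-\eta_0\|_k^2$. Finally,
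$$
q_0-q_1=(K\eta_0)^\tau(\eta_0-\eta_1)+\big((K\eta_0)^\tau-(K\eta_1)^\tau\big)\eta_1 .
$$
Lemma 1, (8), and the inequality $|x^\tau-y^\tau|\le x^{\tau-1}|x-y|$ give $\|q_0-q_1\|_k\le\Lambda^C\|\eta_0-\eta_1\|_k$. ∎

### C.2 Sinkhorn's Algorithm with Kernel-Valued Unknowns

We need to control the transport cost as a kernel in two sample positions $(x,y)$. To do so, we treat these positions as formal points.

Let $I=\Omega_1\times\Omega_2$ with compact $\Omega_i\subset\Omega$. Let $\mathcal B$ be a Banach algebra of complex functions on $I$ under pointwise operations, with a submultiplicative norm satisfying
$$
\|1\|_{\mathcal B}=1,\qquad\|G|_I\|_{\mathcal B}\le C\|G\|_{\rm op}. \tag{9}
$$
Except in Lemma 5, we take $I=\Omega^2$ and $\|G\|_{\mathcal B}:=\sup_{G'\ne0}\|GG'\|_{\rm op}/\|G'\|_{\rm op}$. By Lemma 1, this norm satisfies (9) and $\|G\|_{\rm op}\le(2+D)^C\|G\|_{\mathcal B}$.

Set $Z:=\Omega\sqcup\{*_1,*_2\}$. For $(x,y)\in I$, let $\iota_{xy}:Z\to\Omega$ fix $\Omega$ and send $*_1,*_2$ to $x,y$. Lift the kernel and each $f\in\mathcal H$ to $\mathcal B$-valued functions by
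$$
\mathbf k(z,w)(x,y):=k(\iota_{xy}z,\iota_{xy}w),\qquad\mathbf f(z)(x,y):=f(\iota_{xy}z).
$$
Give $Z$ the metric
$$
\varrho(z,z'):=\sup_w\|\mathbf k(z,w)-\mathbf k(z',w)\|_{\mathcal B}^{1/2},
$$
identifying points at distance zero. By Lemma 1, its diameter is at most $(2+D)^C$, and $\varrho(z,z')\le(2+D)^C|z-z'|^{\gamma/2}$ on $\Omega$. For a complex measure $\nu$ on $Z$ of mass zero, let $\|\nu\|_*$ be the supremum of $|\int f\,d\nu|$ over complex $1$-Lipschitz functions.

For $\Lambda\ge2+D$, call $(\alpha,\beta,\tau)$ *$\Lambda$-regular* if $e^u,e^v\ge1/\Lambda$ on $\Omega$ and
$$
\operatorname{osc}\big((QP)^nf\big)\le\Lambda(1-1/\Lambda)^n\|f\|_\infty\qquad(n\ge0,\ f\in C(\Omega;\mathbb R)). \tag{10}
$$
By the discussion of (4), every triple is $\Lambda_\Omega$-regular.

**Lemma 3 (Lifting).** *Let $(\alpha,\beta,\tau)$ be $\Lambda$-regular. Consider parameters $\theta=(\mu,\nu,\sigma)$, where $\mu,\nu$ are complex measures of mass zero on $Z$ and $\sigma\in\mathbb C$, with $\|\theta\|:=\|\mu\|_*+\|\nu\|_*+|\sigma|$. On a ball of radius $\Lambda^{-C}$ there is a holomorphic $\mathcal B$-valued map $\mathbf U$, bounded by $\Lambda^C$, such that*
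$$
\mathbf U(\theta)(x,y)=U^{\tau+\sigma}\big((\iota_{xy})_\#(\alpha+\mu),(\iota_{xy})_\#(\beta+\nu)\big)
$$
*whenever $\alpha+\mu$ and $\beta+\nu$ are probability measures and $\tau+\sigma\in(0,1]$.*

*Proof.* **Step 1: function space.** Let $\mathcal L$ be the Banach algebra of Lipschitz maps $Z\to\mathcal B$, normed by the supremum plus the Lipschitz constant. Put $\mathbf K(F,\nu):=\int\mathbf k(\cdot,w)F(w)\,d\nu(w)$. For $\beta'\in\mathcal P(\Omega)$ and $\nu$ of mass zero,
$$
\|\mathbf K(F,\beta')\|_{\mathcal L}\le\Lambda^C\sup_\Omega\|F\|_{\mathcal B},\qquad
\|\mathbf K(F,\nu)\|_{\mathcal L}\le\Lambda^C\|F\|_{\mathcal L}\|\nu\|_* . \tag{11}
$$
The first bound follows from the definition of $\varrho$. For the second, Hahn–Banach gives $\|\int F\,d\nu\|_{\mathcal B}\le\operatorname{Lip}(F)\|\nu\|_*$. Apply this to $\mathbf k(z,\cdot)F$ and to $(\mathbf k(z,\cdot)-\mathbf k(z',\cdot))F$, noting that a double difference of $\mathbf k$ has norm at most
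$$
2\min\{\varrho(z,z')^2,\varrho(w,w')^2\}\le2\varrho(z,z')\varrho(w,w').
$$

Next, $\mathbf u$, $\mathbf v$, $e^{t\mathbf u}$ and $e^{t\mathbf v}$, for $t\in[-1,1]$, have $\mathcal L$-norm at most $\Lambda^C$. The supremum bounds follow from Lemma 1(c) and (9). Since $e^{\mathbf u}=\mathbf K(1,\beta^0)$, we also have
$$
\|e^{\mathbf u(z)}e^{-\mathbf u(z')}-1\|_{\mathcal B}\le\Lambda^C\varrho(z,z').
$$
If the right side is at most $\frac12$, the Lipschitz bounds follow from the logarithmic and binomial series. Otherwise they follow from the supremum bounds. The same argument applies to $\mathbf v$.

**Step 2: contraction.** Fix $z_0\in\Omega$ and write $F^\circ:=F-F(z_0)$. Let $(\tau_1',\tau_2')$ be the exponents corresponding to $\tau+\sigma$. The first half-step of (4), written for a deviation $\zeta$ from $\mathbf v$, is
$$
S_1(\zeta;\theta):=\Bigg(\log\frac{e^{-\mathbf u}\,\mathbf K\big(e^{-\tau_2'(\mathbf v+\zeta)},\beta+\nu\big)}{\int e^{-\tau_2v}d\beta}\Bigg)^{\!\circ}. \tag{12}
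$$
The fraction equals $1$ at $(0;0)$. By Step 1, it stays within $\frac12$ of $1$ in $\mathcal L$ on a ball of radius $\Lambda^{-C}$. So $S_1$ is holomorphic and bounded there. Define $S_2$ symmetrically and put $S(\zeta;\theta):=S_2(S_1(\zeta;\theta);\theta)$ on a smaller such ball. Then $S(0;0)=0$.

Let $\mathbf PF:=e^{-\mathbf u}\mathbf K(F,\beta^0)$, and define $\mathbf Q$ likewise. These operators fix constants and agree with $P,Q$ on $\Omega$. Hence $A:=\partial_\zeta S(0;0)$ satisfies
$$
A^n\zeta=(\tau_1\tau_2)^n\big((\mathbf Q\mathbf P)^n\zeta\big)^\circ\qquad(n\ge1).
$$
By (11), $\|(\mathbf{QP}F)^\circ\|_{\mathcal L}\le\Lambda^C\operatorname{osc}_\Omega F$. Inequality (10) extends to $\mathcal B$-valued functions by Hahn–Banach. Thus $\|A^n\|\le\Lambda^C(1-1/\Lambda)^n$.

The norm $|\zeta|:=\sup_{n\ge0}(1-1/\Lambda)^{-n}\|A^n\zeta\|_{\mathcal L}$ is equivalent to $\|\cdot\|_{\mathcal L}$ within a factor $\Lambda^C$, and $A$ contracts it by $1-1/\Lambda$. Cauchy's estimates give
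$$
|\partial_\zeta S(\zeta;\theta)-A|\le\Lambda^C(|\zeta|+\|\theta\|),\qquad|S(0;\theta)|\le\Lambda^C\|\theta\|.
$$
We can therefore choose $r_1$ and then $r_2$, both at least $\Lambda^{-C}$, so that for $\|\theta\|<r_2$ the map $S(\cdot;\theta)$ preserves $\{|\zeta|\le r_1\}$ and contracts it by $1-1/(2\Lambda)$. The iterates from $0$ converge uniformly. Their limit $\zeta(\theta)$ is holomorphic, with $\|\zeta(\theta)\|_{\mathcal L}\le\Lambda^C\|\theta\|$.

**Step 3: the value.** Insert $\mathbf u+S_1(\zeta(\theta);\theta)$, $\mathbf v+\zeta(\theta)$, and the perturbed measures and exponents into (7) and (5). Use the integral form of $\mathsf L_\lambda$. At $\theta=0$, every denominator and the argument of the logarithm are scalars in $[1/\Lambda,\Lambda]$. They move by at most $\Lambda^C\|\theta\|$.

On a ball of radius $\Lambda^{-C}$, the resulting $\mathbf V$ is therefore holomorphic and within $1$ of the scalar $V\in[0,\Lambda^C]$. So $\mathbf U$ is holomorphic and bounded by $\Lambda^C$.

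For parameters as in the statement, all iterates are real. Evaluation at $(x,y)$ is a continuous algebra homomorphism, so it produces a solution of (4), modulo constants, for the pushed-forward measures. Formulas (7) and (5) identify the value. ∎

For a pair $(\alpha_1,\alpha_2)$ and slots $i,j\in\{1,2\}$, define $W^{ij}_{t_1,t_2}(\alpha_1,\alpha_2)(x,y)$ as the value of $U$ after adding $t_1(\delta_x-\alpha_i)$ in slot $i$ and $t_2(\delta_y-\alpha_j)$ in slot $j$. Write $W_N^{ij}:=W^{ij}_{1/N,1/N}$. Differentiating product measures gives
$$
\begin{aligned}
\partial_1\partial_2U_N(\alpha,\beta)[h,h']&=N^2\,\mathbb E\,W_N^{12}(\widehat\alpha_{N-1},\widehat\beta_{N-1})[h,h'],\\
\partial_1^2U_N(\alpha,\beta)[h,h']&=N(N-1)\,\mathbb E\,W_N^{11}(\widehat\alpha_{N-2},\widehat\beta_N)[h,h'],
\end{aligned}\tag{13}
$$
and similarly for $\partial_2^2$. Hats denote independent empirical measures of the indicated sizes.

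**Lemma 4 (Hessians).** *Let $(\alpha_0,\beta_0,\tau_0)$ be $\Lambda$-regular. There is $r\ge\Lambda^{-C}$ such that the following holds, with distances measured as in Lemma 3.*

*(a) The function $(\alpha,\beta,\tau)\mapsto\partial_i\partial_jU(\alpha,\beta)[h,h']$ extends holomorphically to the ball of radius $2r$ around this triple, where it is bounded by $\Lambda^C\|h\|_k\|h'\|_k$.*

*(b) For probability measures $\alpha,\beta$ and $\tau\in(0,1]$ within distance $r$, and for $N\ge1/r$,*
$$
\big|N^2W_N^{ij}(\alpha,\beta)[h,h']-\partial_i\partial_jU(\alpha,\beta)[h,h']\big|\le\Lambda^CN^{-1}\|h\|_k\|h'\|_k .
$$

*Proof.* Replace $\delta_x,\delta_y$ by $\delta_{*_1},\delta_{*_2}$. Lemma 3 makes $W=W^{ij}$ a $\mathcal B$-valued holomorphic function of $(t_1,t_2,\alpha,\beta,\tau)$ on a ball of radius $\Lambda^{-C}$, bounded by $\Lambda^C$. Put $H:=\partial_{t_1}\partial_{t_2}W|_{t=0}$. On a smaller ball, Cauchy's estimates give $\|H\|_{\rm op}\le\Lambda^C$ and
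$$
\big\|N^2(W_{1/N,1/N}-W_{1/N,0}-W_{0,1/N}+W_{0,0})-H\big\|_{\rm op}\le\Lambda^C/N .
$$
The last three kernels in the parentheses depend on at most one of $x,y$, so they vanish on $[h,h']$.

It remains to identify $H$. Lemma 3, restricted to perturbations carried by $\Omega$, shows that $\partial_i\partial_jU$ is a bilinear form continuous for $\|\cdot\|_*$. By definition,
$$
H(x,y)=\partial_i\partial_jU[\delta_x-\alpha_i,\delta_y-\alpha_j].
$$
The map $x\mapsto\delta_x-\alpha_i$ is continuous in that norm. Integrating against $h\otimes h'$ gives $H[h,h']=\partial_i\partial_jU[h,h']$. ∎

### C.3 Proofs of Theorem 1 and Corollary 1

*Proof of Theorem 1.* Take $\Lambda=\Lambda_\Omega$, so that Lemma 4 applies at every triple. Fix $\|h\|_k=\|h'\|_k=1$ and put $\Psi(\alpha,\beta):=\partial_i\partial_jU(\alpha,\beta)[h,h']$.

We use Lindeberg's replacement argument. Pass from $\alpha$ to $\widehat\alpha_n$ through the probability measures
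$$
\alpha^{(l)}:=\frac1n\sum_{l'\le l}\delta_{x_{l'}}+\Big(1-\frac ln\Big)\alpha,\qquad 0\le l\le n .
$$
Each increment $(\delta_{x_l}-\alpha)/n$ has conditional mean zero and $\|\cdot\|_*$-norm at most $\Lambda^C/n$. For $n\ge\Lambda^C$, Taylor's formula and Lemma 4(a) show that it changes $\mathbb E\Psi$ by at most $\Lambda^C/n^2$. Sum over $l$ and repeat in the second argument. This gives
$$
|\mathbb E\Psi(\widehat\alpha_n,\widehat\beta_{n'})-\Psi(\alpha,\beta)|\le\Lambda^C(1/n+1/n').
$$
Together with (13) and Lemma 4, we obtain for $N\ge\Lambda^C$
$$
\big|\partial_i\partial_j(U_N-U)(\alpha,\beta)[h,h']\big|\le\frac{\Lambda^C}N\|h\|_k\|h'\|_k . \tag{14}
$$
Part (i) now follows from (3). So does the upper bound in (ii), using Lemma 4(a).

Every $q$ satisfies $Kq\ge1/\Lambda$. In the symmetric geometry, Lemma 2 applied on subsegments therefore gives
$$
\frac{d^2}{dt^2}\mathcal E_p(q_t)\ge4\lambda\|q_1-q_0\|_k^2,\qquad\lambda\ge\Lambda^{-C}.
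$$
This derivative is a fixed linear combination of the forms $\partial_i\partial_jU$. By Lemma 4(a) and Cauchy's estimate in $\tau$, passing from balanced to source-fixed transport changes it by at most $\Lambda^C(1-\tau)\|q_1-q_0\|_k^2$. By (14), passing from $U$ to $U_N$ changes it by at most $\Lambda^CN^{-1}\|q_1-q_0\|_k^2$.

For a large enough exponent in $N_0$, the second derivative of $\mathcal E^N_p$ is thus at least $2\lambda\|q_1-q_0\|_k^2$. By (3), $\mathcal E_p^N$ and its first derivative vanish at $p$. Integrating gives the lower bound. Finally, $\mathcal H$ is dense in $C(\Omega)$, so $\|\cdot\|_k$ metrizes weak convergence on $\mathcal P(\Omega)$. ∎

We record two consequences under the conditions of (ii). Since $\int\Phi_q^Ndh'=\partial_1\mathcal A_N(q,p)[h']-\partial_1\mathcal A_N(q,q)[h']$, the Hessian bound and convexity give
$$
\Big|\int\Phi^N_q\,dh'\Big|\le\Lambda_\Omega^C\|h'\|_k\|q-p\|_k,\qquad
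\int\Phi^N_q\,d(q-p)\ge\frac{\|q-p\|_k^2}{N_0}. \tag{15}
$$

*Proof of Corollary 1.* We follow Nitanda et al. (2022) and Chizat (2022). Let $\bar q\propto e^{-\Phi^N_q/T}\mathsf u$. Convexity of $\mathcal E_p^N$ gives, for every $q'$,
$$
\mathcal F_T(q')\ge\mathcal F_T(q)+T\,\mathrm{KL}(q'\Vert\bar q)-T\,\mathrm{KL}(q\Vert\bar q).
$$
Hence $\mathcal F_T(q)-\inf\mathcal F_T\le T\,\mathrm{KL}(q\Vert\bar q)$.

The uniform law on a convex body satisfies a logarithmic Sobolev inequality. By (15), $\operatorname{osc}\Phi_q^N$ is bounded uniformly in $q$. So $\bar q$ satisfies such an inequality with a uniform constant (Holley and Stroock, 1987). The dissipation is $T^2$ times the Fisher information of $q_t$ relative to $\bar q_t$. It is therefore at least $\omega(\mathcal F_T(q_t)-\inf\mathcal F_T)$ for some $\omega>0$.

Gronwall's inequality and $\|q-p\|_k^2\le N_0\mathcal F_T(q)$ prove the estimate. Measures of finite entropy are weakly dense in $\mathcal P(\Omega)$, so Theorem 1 gives $\inf\mathcal F_T\to0$. ∎

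### C.4 Proof of Theorem 2

At a polynomial batch size, a rare batch may be too irregular for Lemma 4. The next lemma controls such batches without assuming that the sample weights are small.

**Lemma 5.** *For all $\alpha,\beta,\tau$ and $t\in[0,1]$, $\|W^{12}_{t,t}(\alpha,\beta)\|_{\rm op}\le\Lambda_\Omega^C$.*

*Proof.* Let $\ell\le1$ and $k_\ell(x,y):=\kappa((x-y)/\ell)$. For a closed cube $J$ of side $\ell$ meeting $\Omega$, let $\mathcal H_J$ be the space with kernel $k_\ell$ on $J\cap\Omega$. By scaling, $\|1\|_{\mathcal H_J}\le C$. We claim that for $x_0\in J\cap\Omega$,
$$
\|f-f(x_0)\|_{\mathcal H_J}\le C\ell^\gamma\|f\|_{\mathcal H}. \tag{16}
$$
To see this, take $\|f\|_{H^s(\mathbb R^d)}\le1$, split $f$ at frequency $1/\ell$, and rescale $J$ to unit size. The high-frequency part then has $H^s$ norm and supremum at most $C\ell^{s-d/2}$. Every derivative of positive order of the low-frequency part is bounded by $C\ell^\gamma\int|\xi|^\gamma|\widehat f|\le C\ell^\gamma$. This proves (16).

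For two such cubes $J,J'$, build $\mathcal B$ on $(J\cap\Omega)\times(J'\cap\Omega)$ as in Section C.2, but from $k_\ell$. Its norm is equivalent to $\|\cdot\|_{k_\ell,k_\ell}$, uniformly in $\ell$. By (16), restriction from $\mathcal H$ to $\mathcal H_J$ has norm at most $C$, so (9) holds uniformly in $\ell$.

Fix $x_0\in J\cap\Omega$ and $y_0\in J'\cap\Omega$. The differences $\mathbf k(*_1,w)-\mathbf k(x_0,w)$ are
$$
k(x,w)-k(x_0,w),\qquad1-k(x_0,x),\qquad k(x,y)-k(x_0,y),
$$
for $w\in\Omega$, $w=*_1$ and $w=*_2$ respectively. Each has $\mathcal B$-norm at most $C\ell^\gamma$, by (16). Thus $\varrho(*_1,x_0)\le C\ell^{\gamma/2}$, and likewise for $\varrho(*_2,y_0)$.

Apply Lemma 3 at the pair $((1-t)\alpha+t\delta_{x_0},(1-t)\beta+t\delta_{y_0})$, with perturbations $t(\delta_{*_1}-\delta_{x_0})$ and $t(\delta_{*_2}-\delta_{y_0})$. For $\ell=\Lambda_\Omega^{-C}$ they lie in the ball of that lemma. So the restriction of $W^{12}_{t,t}$ has $\mathcal B$-norm at most $\Lambda_\Omega^C$.

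Finally, take a smooth partition of unity $(\psi_J)$ subordinate to at most $C((2+D)/\ell)^d$ such cubes. Then $\|\psi_J\mu\|_{k_\ell}\le C\ell^{-C}\|\mu\|_k$. Summing $W^{12}_{t,t}[\psi_J\mu,\psi_{J'}\nu]$ over $J,J'$ proves the lemma. ∎

*Proof of Theorem 2.* Put $M:=1/m$ and $h:=q-p$. The *reference geometry* is the given one in the symmetric case, and the balanced one in the source-fixed case.

**Step 1: $(p,p)$ is $M^C$-regular in the reference geometry.** Choose a maximal $3$-separated set $x_1,\dots,x_n\in\Omega$. Its unit balls are disjoint, so $n\le M$. Its closed balls of radius $3$ cover $\Omega$. Since $\Omega$ is connected, the graph joining points at distance at most $6$ is connected. Consequently
$$
D\le6M,\qquad c_{\max}+\log\Lambda_\Omega\le M^C,\qquad Kp\ge M^{-C}.
$$
Write $\eta=\eta_p$. By (8), $e^u=e^v=K\eta/\eta(\Omega)\ge M^{-C}$. The operator $P=Q$ is self-adjoint and nonnegative on $L^2(\bar p)$, where $\bar p:=(K\eta)\eta\le p$. Since $\eta\ge p$, its Dirichlet form is at least
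$$
\mathsf D(f):=\frac12\iint(f(x)-f(y))^2k(x,y)\,dp\,dp .
$$
Let $f_i$ be the $p$-average of $f$ on $B(x_i,1)$. Since $k\ge1/C$ at distances at most $8$, Jensen's inequality gives
$$
|f_i-f_j|^2\le CM^2\mathsf D(f)\quad\text{for adjacent }i,j,\qquad\int_{\bar B(x_i,3)}(f-f_i)^2dp\le CM\,\mathsf D(f).
$$
Chaining yields $\int(f-f_1)^2d\bar p\le M^C\mathsf D(f)$. So $P$ has spectral gap at least $M^{-C}$. Its density with respect to $\bar p$ is $k/(K\eta\otimes K\eta)\le M^C$ on $\Omega^2$. These two facts give (10) with $\Lambda=M^C$.

Apply Lemma 2 with $q_0=p$, and note that $\mathcal E_p(p+th)=O(t^2)$ by (3). This gives the first bound below for some $\lambda\ge M^{-C}$. The second follows from the first and (3), applied to $p+th$ with $t\to0$. In the reference geometry,
$$
\mathcal E_p(q)\ge\lambda\|h\|_k^2,\qquad-\partial_1\partial_2U(p,p)[h,h]\ge2\lambda\|h\|_k^2 . \tag{17}
$$

**Step 2: comparison of distances.** Let $\mathsf W$ be the transport distance for the metric $|x-y|^{\gamma/2}$. Extend a Hölder test function to $\mathbb R^d$, cut it off, and mollify it at scale $\ell\le1$. Kantorovich duality gives
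$$
\mathsf W(\alpha,\alpha')\le M^C\big(\ell^{\gamma/2}+\ell^{-s-1}\|\alpha-\alpha'\|_k\big).
$$
Optimizing in $\ell$, and recalling the bound on $\varrho$, we obtain for some $b=b(d,c_0)\in(0,1]$
$$
\mathsf W(\alpha,\alpha')\le M^C\|\alpha-\alpha'\|_k^b,\qquad\|\alpha-\alpha'\|_*\le M^C\,\mathsf W(\alpha,\alpha'). \tag{18}
$$

**Step 3: models near the target.** By Lemma 4 at $(p,p)$, together with (17) and (18), there is $\delta\ge M^{-C}$ such that
$$
-N^2W_N^{12}(\alpha,\beta)[h,h]\ge\lambda\|h\|_k^2 \tag{19}
$$
whenever $\|\alpha-p\|_k,\|\beta-p\|_k\le2\delta$ and $N\ge1/\delta$. In the source-fixed case we also require $1-\tau\le\delta$.

Suppose $\|h\|_k\le\delta$, and insert (13) into (3). By Hoeffding's inequality in Hilbert space (Pinelis, 1994), both empirical measures lie within $2\delta$ of $p$, except on an event of probability at most $4e^{-(N-1)\delta^2/8}$. Off this event we use (19). By Lemma 5, the event itself contributes at most
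$$
4N^2\exp\big(M^C-(N-1)\delta^2/8\big)\|h\|_k^2
$$
in absolute value. If $N$ exceeds a sufficiently large fixed power of $M$, this is at most $\frac\lambda4\|h\|_k^2$, and the event has probability at most $\frac12$. Hence $\mathcal E_p^N(q)\ge\frac\lambda8\|h\|_k^2$.

**Step 4: models far from the target.** Work first in the reference geometry. Separate convexity gives $U_N(q,p)\ge U(q,p)$.

For the self-terms, the optimal plan for $(q,q)$ has marginals $(K\eta_q)^{1-\tau}q\le q$. Push its two coordinates through the Markov kernels of $\mathsf W$-optimal couplings from $q$ to $\alpha$ and from $q$ to $\beta$. By data processing, no KL term increases, and hard constraints are preserved. The Hölder bound on $c$ gives
$$
U(\alpha,\beta)\le U(q,q)+M^C\big(\mathsf W(q,\alpha)+\mathsf W(q,\beta)\big).
$$
Since $\mathbb E\|\widehat q_N-q\|_k\le N^{-1/2}$, (18) yields $U_N(q,q)\le U(q,q)+M^CN^{-b/2}$. The same holds for $p$. By (17),
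$$
\mathcal E_p^N(q)\ge\lambda\|h\|_k^2-M^CN^{-b/2}.
$$

For the source-fixed geometry, insert the balanced potentials into (6). Their oscillation is at most $c_{\max}$, so Hoeffding's lemma gives
$$
U^{\rm bal}-\frac{1-\tau}{8\tau}c_{\max}^2\le U\le U^{\rm bal}.
$$
For $\tau\ge\frac12$ this costs a further $M^C(1-\tau)$. With the exponent in the theorem large enough, the two errors total at most $\lambda\delta^2/2$. Hence $\mathcal E_p^N(q)\ge\frac\lambda2\|h\|_k^2$ whenever $\|h\|_k>\delta$. ∎

### C.5 Proof of Theorem 3

In this proof $C'$ may depend on $\Omega$ and $c_0$. We take $N_1\ge N_0$ and $\Lambda=\Lambda_\Omega$.

**Step 1: exact solves.** By (15) and $1\in\mathcal H$, the function $\Phi^N_q$ belongs to $\mathcal H$, and its norm modulo constants is comparable to $\|q-p\|_k$. On a bounded connected Lipschitz domain, the extension theorem and Poincaré's inequality give
$$
\inf_{t\in\mathbb R}\|f-t\|_{H^s(\Omega)}\asymp\|\nabla f\|_{H^{s-1}(\Omega)}.
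$$
This proves the claim for $L=\infty$, with constants independent of $N$ and $\tau$. It remains to show that, for some $\vartheta<1$ and all large $N$ and $L$,
$$
\big\|F_p^{N,L}[q]-F_p^{N,\infty}[q]\big\|_{H^{s-1}(\Omega)}\le C'\vartheta^L\|q-p\|_k . \tag{20}
$$

**Step 2: lifted iterates.** Fix any base pair $(\alpha,\beta)$ and run (4) from $v_0=0$. Modulo constants, the iterates are $v_l=\log K\alpha^{[l]}$ for probability measures $\alpha^{[l]}$, $l\ge1$. The oscillation contraction shows that $\alpha^{[l]}\to\alpha^0$ in total variation, uniformly over base triples. By (11) and the logarithmic series, $\mathbf v_l\to\mathbf v$ in $\mathcal L$, also uniformly. Choose $L_0$ with $|(\mathbf v_{L_0}-\mathbf v)^\circ|\le r_1/2$ for every base triple.

Each of the first $2L_0$ half-steps, written relative to its value at $\theta=0$, has the form (12). It is therefore holomorphic, with uniform bounds on a uniform ball. So there is $r'>0$ such that for $\|\theta\|<r'$, the perturbed $L_0$-th iterate lies in the contraction ball of Lemma 3. From then on the iterates converge geometrically in $\mathcal L$.

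The returned plan has density $w_Lk$ with respect to the product of the input measures. Here $w_L(z,z')$ is $e^{-u_L(z)-\tau v_L(z')}$, normalized so that the plan has mass one, and $u_L$ is the final source update. After increasing $L_0$ and decreasing $r'$, the lifted normalizing factor is close to a positive scalar. Hence $\mathbf w_L$ is holomorphic in $\theta$, and
$$
\sup_{z,z'\in Z}\|(\mathbf w_L-\mathbf w_\infty)(z,z')\|_{\mathcal B}\le C'\vartheta^L\qquad(L\ge L_0,\ \|\theta\|<r'). \tag{21}
$$

**Step 3: the velocity.** Take $\mu=t_1(\delta_{*_1}-\alpha)$, $\nu=t_2(\delta_{*_2}-\beta)$ and $\sigma=0$. Since $-k\nabla_xc=\nabla_xk$, the error of the forward velocity at $x$ is the kernel
$$
\mathbf e_L(t_1,t_2)(x,y)=\int(\mathbf w_L-\mathbf w_\infty)(*_1,z)(x,y)\;\nabla_xk(x,\iota_{xy}z)\,d(\beta+\nu)(z).
$$
Only $z\in\Omega\cup\{*_2\}$ occurs in this integral.

Let $k'$ be the kernel of $H^{s-1}(\mathbb R^d)$. Differentiation maps $H^s$ to $H^{s-1}$, so the components of $\nabla_xk(x,\iota_{xy}z)$ are uniformly bounded in $\|\cdot\|_{k',k}$. By Lemma 1(a) and (21), $\mathbf e_L$ is holomorphic on a fixed polydisc and bounded there by $C'\vartheta^L$ in this norm. For $N$ large, Cauchy's estimate in $t_2$ gives
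$$
N\big\|\mathbf e_L(\tfrac1N,\tfrac1N)-\mathbf e_L(\tfrac1N,0)\big\|_{k',k}\le C'\vartheta^L. \tag{22}
$$
The subtracted kernel does not depend on $y$.

Now interpolate the law of the second batch along $q_t=q+t(p-q)$. Differentiating $q_t^{\otimes N}$ expresses the forward part of the error in (20) as one half of
$$
\int_0^1N\,\mathbb E\int\mathbf e_L(\tfrac1N,\tfrac1N)(x,y)\,d(p-q)(y)\,dt,
$$
where the base pair consists of empirical measures of $N-1$ samples from $q$ and from $q_t$. Since $p-q$ has mass zero, (22) bounds its $H^{s-1}(\Omega)$ norm by $C'\vartheta^L\|q-p\|_k$.

The reverse plan is handled by exchanging the two slots. This proves (20), and the theorem follows by choosing $L_1$ and $N_1$ large. ∎

### C.6 Proofs of Propositions 1 and 2

*Proof of Proposition 1.* Identify a diameter of $\Omega$ with $[0,D]$, and put $W:=W_N^{12}(\delta_0,\delta_0)$. The corresponding $2\times2$ plans have entries $r/N$, $(1-r)/N$, $(1-r)/N$ and $(N-2+r)/N$, with $r\in[0,1]$. For such a plan, $N$ times the KL term equals $r\log N+O(1)$, uniformly in $r$. Minimizing over $r$ gives
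$$
-NW(x,y)=-x^a-y^a+\big(x^a+y^a-|x-y|^a-\log N\big)_++O(1).
$$
Let $x:=(\frac12\log N)^{1/a}$. The hypothesis on $N$ gives $2x\le D$. For $h:=\delta_{2x}-A\delta_x+(A-1)\delta_0$,
$$
-NW[h,h]=\big[2^a-1-2A(2^{a-1}-1)\big]\log N+O_A(1).
$$
Choose $A=A(a)>0$ so that the bracket is negative. The whole expression is then negative for $N\ge N_a$.

Take $p=(1-At)\delta_0+At\delta_x$ and $q=p+th=(1-t)\delta_0+t\delta_{2x}$. By (3) and (13),
$$
\mathcal E^N_p(q)=-\tfrac12t^2N^2W[h,h]+O(t^3),
$$
which is negative for small $t>0$. ∎

*Proof of Proposition 2.* After rescaling, $c=\frac12|x-y|^2$. For independent $X,Y\sim p^{\otimes N}$ and $x,y\in\mathbb R^d$, put
$$
G(x,y):=-\mathbb E[\mathcal A(X,Y)\mid x_1=x,\ y_1=y].
$$
By (3), $\mathcal E_p^N(p+th)=\frac12t^2N^2G[h,h]+O(t^3)$ for $h=\phi p$ with $\phi$ bounded and of mean zero. Suppose the proposition fails, and fix $x_0\in\operatorname{supp}p$. By continuity, $\tilde G(x,y):=G[\delta_x-\delta_{x_0},\delta_y-\delta_{x_0}]$ is then positive semidefinite on $\operatorname{supp}p$.

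**Positivity propagates.** This step is a classical property of analytic kernels. The finite transport problem has a strictly positive minimizer with a nondegenerate Hessian, so its value is real analytic in all sample positions. For each ball $B\supset\operatorname{supp}p$, the kernel $\tilde G$ therefore extends to a bounded holomorphic function on $O\times O$. Here $O$ is a bounded, connected, conjugation-invariant complex neighborhood of $B$.

Thus $\tilde G$ defines a bounded form on the dual of the Bergman space $A^2(O)$. A function in $A^2(O)$ that vanishes on $\operatorname{supp}p$ is zero, so evaluations on $\operatorname{supp}p$ span a dense subspace of this dual. Hence $\tilde G$ is positive semidefinite on $B$, and so on $\mathbb R^d$.

Fix a unit vector $e$. The transport value lies between $0$ and the largest cost, so $\tilde G(Re,Re)=O(R^2)$ as $R\to\infty$. For finitely supported $\nu$ on $B$, Cauchy–Schwarz gives
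$$
\Big|\int R^{-1}\tilde G(Re,y)\,d\nu(y)\Big|\le C_B\|\nu\|_{A^2(O)^*},
$$
with $C_B$ independent of $R$. Any pointwise limit of $R^{-1}\tilde G(Re,\cdot)$ obeys the same bound, and is therefore real analytic on $B$.

**The limit is not analytic.** Suppose the point $Re$ lies in a fixed marginal. Then its mass $1/N$ must be transported, and the value is
$$
N^{-1}\big(\tfrac12R^2-R\max_j\langle e,y_j\rangle\big)+O(1).
$$
The lower bound comes from the cost of this mass alone. The upper bound comes from a permutation plan that matches $Re$ to a maximizing $y_j$. If instead $Re$ lies in a relaxed marginal, a plan can ignore it because $N\ge2$, and the value is $O(1)$. Consequently
$$
\lim_{R\to\infty}R^{-1}\tilde G(Re,y)=\text{const}+b\,\mathbb E\max\Big\{\langle e,y\rangle,\ \max_{j\ge2}\langle e,y_j\rangle\Big\},\qquad b>0 .
$$
Since $p$ has compact support, this function is constant on a half-space. It is not constant on $\mathbb R^d$, which contradicts analyticity on a large ball. ∎

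## Appendix D. Limitations

The constants depend on the dimension and the cost, and we do not claim that the thresholds are met by the batches used on ImageNet. The results assume equal batch sizes, independent samples, and no guidance. In the source-fixed geometry, positivity is proved only for $\tau$ close to one.

Theorem 2 establishes global minimality on $\mathcal P(\Omega)$, but not convexity. Theorem 3 concerns the force on all of $\Omega$, so it does not exclude a model of smaller support on which the force vanishes. Corollary 1 concerns regular solutions of the mean flow with exact solves and positive temperature. Convergence of the noiseless flow, or of a neural generator, is not proved here.
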